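# A Short Proof for Incremental Consistent k-Center Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Grilnberger and Skarlatos [APPROX '26] proved that, in any metric space under point insertions, a deterministic algorithm can maintain a $(3+\sqrt5)$-approximate $k$-center solution with worst-case recourse $1$ and worst-case update time $O(k^2)$. We give a short, self-contained proof of this theorem with the same guarantees. The proof uses a simplified algorithm, which puts $k+1$ points in farthest-first order and then evicts centers from the back of that order. Both the cost of the solution and a lower bound on the optimum can be read off the current state.

**2012 ACM Subject Classification** Theory of computation → Facility location and clustering

**Keywords and phrases** Consistent Clustering, k-Center, Recourse, Farthest-First Traversal

## 1 Introduction

The $k$-center problem asks for $k$ *centers* in a metric point set $P$ that minimize the largest distance from a point of $P$ to its nearest center. A factor of $2$ is achievable in polynomial time [3, 5], and any smaller constant factor is NP-hard [6]. In the *incremental* setting, an adversary adds points to $P$ one at a time, and a good solution is required after each of them.

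**Worst-case recourse.** In *consistent clustering*, introduced by Lattanzi and Vassilvitskii [7], the solution should also change slowly. The *worst-case recourse* of an algorithm is the largest number of centers it replaces in response to one insertion. A very distant new point forces a replacement, so recourse $1$ is the least possible for a bounded approximation ratio.

### 1.1 Upper Bounds

The doubling algorithm of Charikar, Chekuri, Feder, and Motwani [1] maintains an $8$-approximation. Forster and Skarlatos [2] observed that it can be run with recourse $1$, and they reached ratio $6$ by ordering the centers with Gonzalez's algorithm [3]. Grilnberger and Skarlatos [4] then obtained the following result, which to our knowledge has the best known ratio for recourse $1$.

▶ **Theorem 1** ([4, Theorem 1]). *Let $k\ge1$, and let $P$ be a set of at least $k$ points in a metric space, growing by insertions. A deterministic algorithm can maintain a set $S\subseteq P$ of exactly $k$ centers with the following guarantees:*

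- *The cost of $S$ is always at most $3+\sqrt5$ times the optimal $k$-center cost.*
- *Each insertion replaces at most one center.*
- *Each insertion takes $O(k^2)$ time.*

Our contribution is a simpler proof of Theorem 1. It uses only two standard facts, both proved in Section 2.

### 1.2 Comparison with the Earlier Proof

We reuse three ideas. Phases with a geometrically growing radius come from [1], and the Gonzalez ordering of the centers comes from [2]. Leaders and the two golden-ratio thresholds come from [4], where our Invariants 1 and 3 have counterparts in Lemma 18 and Observations 10 and 20.

The analysis in [4] consists of sixteen lemmas, observations, and corollaries. Three changes remove most of that work.

1. **The eviction order is fixed in advance.** The algorithm of [4] evicts an endpoint of a closest pair of centers. Its analysis shows that a suitable endpoint exists and that, during the first of two subphases, all centers preceding it are still present (Observation 11, Lemmas 21 and 22). The second subphase relies on a further invariant (Lemma 8). We always evict the last surviving point of the order. The survivors then form a prefix by definition, and one cost bound holds for the whole phase.

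2. **A phase starts from $k+1$ points.** We include the new point in the Gonzalez ordering and take the last gap as the radius. This removes the search over powers, the recursive insertion, and the separately maintained witness point (Lemmas 9, 12, and 17). The same operation replaces the Hochbaum–Shmoys preprocessing.

3. **The current state certifies the ratio.** In [4], the ratio is proved by induction over the insertions (Lemma 24). Because the optimum can decrease, that induction uses an auxiliary *improper* $k$-center problem (Observations 16 and 23). Our state always contains $k+1$ well-separated points, so we need neither this induction nor the auxiliary problem. The estimates for the two subphases of [4] reduce to two one-line inequalities.

## 2 Preliminaries

We write $\mathrm{dist}(p,S):=\min_{c\in S}\mathrm{dist}(p,c)$ and $\mathrm{cost}(S):=\max_{p\in P}\mathrm{dist}(p,S)$. The optimum $R^*$ is the least cost of a set of at most $k$ points of the current set $P$. Distance evaluations, arithmetic operations, and comparisons take constant time. Throughout, $\varphi:=\frac{1+\sqrt5}{2}$, so that
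$$1+\varphi=\varphi^2 \qquad\text{and}\qquad 2\varphi^2=3+\sqrt5 .$$

▶ **Lemma 2** ([3, 5]). *If $P$ contains $k+1$ points with pairwise distances at least $\delta$, then $\delta\le 2R^*$.*

**Proof.** Two of these points are within $R^*$ of the same optimal center. ◀

Let $X$ be a set of at least $k+1$ points. Its *Gonzalez sequence* $c_1,\dots,c_{k+1}$ starts at any point of $X$, and each later $c_{i+1}$ is a point of $X$ farthest from the prefix $T_i:=\{c_1,\dots,c_i\}$. All free choices are made by a fixed rule. The *gaps* of the sequence are $g_1:=\infty$ and $g_{i+1}:=\mathrm{dist}(c_{i+1},T_i)$. Keeping each point's distance to the current prefix, we can compute the sequence and its gaps in $O(k|X|)$ time.

▶ **Lemma 3** ([3]). *The gaps satisfy $g_1\ge\dots\ge g_{k+1}>0$. Moreover:*

- *(a) For $1\le i\le k$, every point of $X$ is within $g_{i+1}$ of $T_i$.*
- *(b) For $1\le i\le k+1$, the points of $T_i$ have pairwise distances at least $g_i$.*

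**Proof.** By construction $g_{i+1}=\max_{x\in X}\mathrm{dist}(x,T_i)$, which gives (a). This maximum is non-increasing in $i$, and it is positive because $|X|>i$. For (b), if $h<j\le i$ then $\mathrm{dist}(c_h,c_j)\ge g_j\ge g_i$. ◀

## 3 Technical Overview

A *phase* starts with a Gonzalez sequence of $k+1$ points, whose last gap we call $r$. At that moment, every point of $P$ is within $\varphi r$ of the sequence, and its first $k$ points are the centers. Whenever a distant point arrives, it takes the place of the last surviving point of the sequence.

Let $g$ be the gap of the first point of the sequence that is not a center. All evictions of the phase together add at most $g$ to the initial error, so the cost is at most $\varphi r+g$. We also have $k+1$ points that are pairwise at least $\min(\varphi r,g)$ apart. The phase ends before $g$ leaves the interval $[r,\varphi^2r]$. Hence $g$ and $\varphi r$ differ by a factor of at most $\varphi$, and their sum is at most $1+\varphi=\varphi^2$ times their minimum.

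When the phase ends, the cost is at most $\varphi r+\varphi^2r=\varphi\cdot\varphi^2r$, while the next radius exceeds $\varphi^2r$. This is the starting condition of the next phase.

## 4 Incremental Consistent k-Center Clustering

This section describes the algorithm and proves Theorem 1.

**State of the incremental algorithm.** The algorithm stores a Gonzalez sequence $c_1,\dots,c_{k+1}$ of some subset of $P$, together with its gaps. It also stores the set $B\subseteq P$ of points that have become centers since the sequence was computed. Everything else is derived from these:
$$T:=T_{k+1},\qquad r:=g_{k+1},\qquad m:=k-|B|,$$
$$S:=T_m\cup B,\qquad L:=\{c_i \mid g_i>\varphi^2r\}\cup B .$$
The set $S$ is the maintained solution, and the points of $L$ are called *leaders*. A point $p$ is *covered* if
$$\mathrm{dist}(p,T)\le\varphi r\qquad\text{or}\qquad \mathrm{dist}(p,L)\le\varphi^2r .$$

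**Invariants for the approximation ratio.**

- **Invariant 1:** Every point of $P$ is covered.
- **Invariant 2:** $g_{m+1}\le\varphi^2r$.
- **Invariant 3:** Every point of $B$ is farther than $\varphi r$ from $T$, and any two leaders are more than $\varphi^2r$ apart.

### 4.1 Incremental Algorithm

**Gonzalez Operation.** Given a set $X$, this operation stores the Gonzalez sequence of $X$ with its gaps and resets $B$ to $\emptyset$. Each call starts a new phase.

#### 4.1.1 Preprocessing Phase

If $|P|>k$, we apply the Gonzalez Operation to $P$. Otherwise we keep $S=P$, at cost $0$, until $P$ has $k+1$ points, and apply the operation then. That insertion takes $O(k^2)$ time and replaces at most one center, since only one point of $P$ is left out. The rest of the section concerns the time from this first operation onward.

#### 4.1.2 Adversarial Point Insertion

If the new point $p^+$ is covered, the state does not change. Otherwise there are two cases.

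- **Case 1:** If $g_m\le\varphi^2r$, add $p^+$ to $B$. This decreases $m$ by one, so $p^+$ replaces the last point of $T_m$ in $S$.
- **Case 2:** If $g_m>\varphi^2r$, apply the Gonzalez Operation to $S\cup\{p^+\}$.

Since $g_1=\infty$, Case 1 requires $m\ge2$. Thus $1\le m\le k$ at all times.

**Algorithm 1** Incremental consistent $k$-center.

```
function GonzalezOp(X)
    store the Gonzalez sequence of X and its gaps
    B ← ∅

function InsertPoint(p⁺)
    if dist(p⁺, T) ≤ φr or dist(p⁺, L) ≤ φ²r then return
    if g_m ≤ φ²r then B ← B ∪ {p⁺}             ▷ Case 1
    else GonzalezOp(S ∪ {p⁺})                  ▷ Case 2
```

### 4.2 Analysis of the Incremental Algorithm

One bound on the cost serves both for the change of phase and for the approximation ratio.

▶ **Lemma 4.** *Whenever the invariants hold, $|S|=k$ and $\mathrm{cost}(S)\le\varphi r+g_{m+1}$.*

**Proof.** By Invariant 3, $B$ is disjoint from $T$, so $|S|=m+|B|=k$. By Invariant 2 and the monotonicity of the gaps, every leader $c_i$ has $i\le m$. Hence $L\subseteq S$.

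Every point of $P$ is covered by Invariant 1. A point within $\varphi r$ of $T$ is within $\varphi r+g_{m+1}$ of $T_m\subseteq S$, by Lemma 3(a). Any other point is within $\varphi^2r=\varphi r+r\le\varphi r+g_{m+1}$ of $L\subseteq S$. ◀

#### 4.2.1 Proof of the Invariants

▶ **Lemma 5.** *The invariants hold after the preprocessing phase and after every subsequent insertion.*

**Proof.** Right after any Gonzalez Operation, we have $B=\emptyset$ and $g_{m+1}=r$, and $L$ is a prefix $T_j$ with $g_j>\varphi^2r$. So Invariant 2 holds, and Invariant 3 follows from Lemma 3(b). In the preprocessing phase $X=P$, so Lemma 3(a) puts every point within $r$ of $T$, which gives Invariant 1.

Now suppose that the invariants hold and $p^+$ is inserted. If $p^+$ is covered, they continue to hold. Otherwise, with all symbols referring to the state before the insertion,
$$\mathrm{dist}(p^+,T)>\varphi r\qquad\text{and}\qquad\mathrm{dist}(p^+,L)>\varphi^2r. \tag{1}$$

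*Case 1.* Here $T$ and $r$ do not change, and $p^+$ joins $B$ and $L$. Covered points stay covered and $p^+$ becomes covered, so Invariant 1 holds. The new Invariant 2 is the condition $g_m\le\varphi^2r$ of this case. Invariant 3 is preserved by (1).

*Case 2.* By the first paragraph, only Invariant 1 needs proof. Since $g_m>\varphi^2r$, we have $S\subseteq L$. By Invariant 3 and (1), the $k+1$ points of $S\cup\{p^+\}$ are pairwise more than $\varphi^2r$ apart. The new sequence consists of exactly these points, so its last gap satisfies $r'>\varphi^2r$. By Lemma 4 and Invariant 2, every earlier point $p$ has
$$\mathrm{dist}(p,S)\le\varphi r+\varphi^2r=\varphi\cdot\varphi^2r<\varphi r' .$$
Thus every point, including $p^+$, is within $\varphi r'$ of the new sequence and is covered. ◀

#### 4.2.2 Worst-Case Recourse and Update Time

▶ **Lemma 6.** *Each insertion replaces at most one center and takes $O(k^2)$ time.*

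**Proof.** In every case the new solution is a $k$-element subset of $S\cup\{p^+\}$, so at most one center is replaced. Testing whether $p^+$ is covered involves only the at most $2k$ points of $T\cup B$. The Gonzalez Operation is called at most once, on $k+1$ points, and takes $O(k^2)$ time. ◀

#### 4.2.3 Approximation Ratio

▶ **Lemma 7.** *Whenever the invariants hold, $\mathrm{cost}(S)\le(3+\sqrt5)R^*$.*

**Proof.** Let $g:=g_{m+1}$, and consider the $k+1$ points of $T_{m+1}\cup B\subseteq P$. Two points of $T_{m+1}$ are at least $g$ apart by Lemma 3(b). Any pair involving a point of $B$ is more than $\varphi r$ apart by Invariant 3, since $B\subseteq L$. Lemma 2 therefore gives $\min(g,\varphi r)\le2R^*$.

We have $r\le g$ by the monotonicity of the gaps, and $g\le\varphi^2r$ by Invariant 2. Hence
$$\varphi r+g\le\varphi g+g=\varphi^2\cdot g\qquad\text{and}\qquad\varphi r+g\le\varphi r+\varphi^2r=\varphi^2\cdot\varphi r .$$
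Together with Lemma 4, these yield
$$\mathrm{cost}(S)\le\varphi r+g\le\varphi^2\min(g,\varphi r)\le2\varphi^2R^*=(3+\sqrt5)R^*. \qquad ◀$$

**Proof of Theorem 1.** Algorithm 1 is deterministic and maintains the invariants by Lemma 5. Lemma 4 gives $|S|=k$, Lemma 6 gives the recourse and the update time, and Lemma 7 gives the approximation ratio. ◀
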